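\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\tr}{tr}

\title[Worst-case coverage of empirical likelihood]{Worst-Case Coverage of Jackknife and Full Empirical Likelihood for Multi-Sample U-Statistics: A Threshold at Three Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the worst-case asymptotic coverage of empirical likelihood intervals for a $k$-sample U-statistic of degree $(1,\dots,1)$, with no lower bound on the first-order variances. The model may change with the sample sizes, provided that its standardized Hoeffding components stay in a compact subset of $L^2$. For both jackknife empirical likelihood (JEL) and the full empirical likelihood that it linearizes, the worst case equals the value of an extremal problem for multi-affine polynomials in $k$ Gaussian variables. For the full likelihood, the ratio of the worst-case error to the nominal error $\alpha$ tends to $\max\{1,2^{(k-3)/2}\}$ as $\alpha\to0$. Three is therefore the largest number of samples for which the $\chi^2_1$ calibration is uniformly correct in this limit. At a fixed level that calibration is not exactly valid for any $k\ge3$, but the $\chi^2_{(k+1)/2}$ calibration is always valid. For three-sample JEL, the worst-case error at a large threshold $c$ has exact order $c^{-3/4}$, so no chi-square law calibrates it at all levels. JEL fails to be uniformly valid for the difference of two volumes under ROC surfaces at every level of $50\%$ or more.

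\medskip
\noindent\textbf{Keywords:} Jackknife empirical likelihood; Degenerate U-statistics; Uniform coverage; Volume under surface.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Empirical likelihood (EL), introduced by \citet{owen88}, forms a confidence interval by reweighting the observations and keeping the parameter values that can be reached at a small loss of likelihood. Much of its appeal comes from Wilks' theorem, which allows the threshold to be read from a chi-square table. With several independent samples, each sample receives its own weights \citep[Section 11.4]{owen01}. We call this construction the \emph{full} EL.

For a U-statistic the full EL has a nonlinear constraint. The jackknife empirical likelihood (JEL) of \citet{jing} replaces it by a linear constraint on pseudo-values. \citet{an} applied JEL to the difference of two volumes under ROC surfaces (VUS). \citet{garg} proved a Wilks theorem for general three-sample multivariate U-statistics, assuming fixed distributions, positive first-order variances and comparable sample sizes. In that setting the statistic is asymptotically linear, and neither the jackknife nor the number of samples affects the limit.

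The first-order variances, however, are unknown and can be arbitrarily small. \citet{matsushita} and \citet{chiang} modify JEL for nearly degenerate regimes in which the estimator is still asymptotically normal. For two-way arrays, \citet{menzel}, \citet{davezies} and \citet{hounyo} construct conservative procedures that allow non-normal limits, and \citet{drton} study Wald statistics at a singular point. The work closest to ours concerns likelihood ratios in Gaussian models. \citet{andrews} bound their law in terms of the maximal curvature of the null set, which is unbounded in our problem. \citet{bei} give conditions under which the $\chi^2_1$ threshold stays valid for a two-dimensional parameter near a degenerate point. These cover the product of two independent normal means, and in more general settings they use a bootstrap. We know of no earlier determination of the worst-case coverage of either likelihood ratio for three or more samples.

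This paper asks what the two intervals guarantee uniformly, and how the guarantee depends on the number $k$ of samples. We consider kernels of degree $(1,\dots,1)$, under a compactness condition that allows degeneracy of every order. We first reduce both worst cases exactly to problems in $\R^k$. We then show that three samples is a threshold for the full EL. As the nominal error tends to zero, the smallest uniformly valid critical value exceeds the $\chi_1^2$ quantile by
\[
\max(k-3,0)\,\log 2+o(1).
\]
At every level the $\chi^2_{(k+1)/2}$ quantile is valid, while for $k\geq3$ the $\chi_1^2$ quantile is not. The upper bounds come from one geometric fact: a ball that touches the zero set of a multi-affine polynomial without crossing it bounds the mean curvature of that set from both sides. JEL behaves very differently. With three samples, its smallest uniformly valid critical value grows like $\alpha^{-4/3}$ as the error $\alpha$ tends to zero.

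Section 2 defines the two likelihood ratios and states the main results. Section 3 applies them to the difference of two VUSs, where two-valued biomarkers already make JEL undercover. Section 4 lists what remains open. The proofs are in Appendices A, B and C.

\section{\textbf{Multi-sample multivariate U-statistics}}

Fix $k\ge2$. For $r=1,\dots,k$, let $X_{r1},\dots,X_{rn_r}$ be independent random samples from $q$-dimensional distributions $F_r$, and put $n=n_1+\dots+n_k$. For a square-integrable kernel $h$, let
\[
\theta=E\,h(X_{11},\dots,X_{k1}),\qquad
U=\frac1{n_1\cdots n_k}\sum_{i_1,\dots,i_k}h(X_{1i_1},\dots,X_{ki_k}).
\]
All limits in $n$ are taken as $\min_r n_r\to\infty$, with no condition on the ratios of the sample sizes. The kernel and the distributions may change along the sequence.

\subsection{Multi-sample U-statistics - The two likelihood ratios}

Let $U_{ri}$ be the average of $h$ over the tuples that contain $X_{ri}$. For degree $(1,\dots,1)$, the pooled pseudo-value of \citet{garg} attached to $X_{ri}$ is
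\[
V_{ri}=\frac n{n-k}\Big\{\frac{n-1}{n_r}\,U_{ri}-(k-1)U\Big\},
\]
so that
\begin{equation}\label{pseudo}
V_{ri}-EV_{ri}=\frac{n(n-1)}{n-k}\Big\{\frac{U_{ri}-\theta}{n_r}-\frac{k-1}{n-1}(U-\theta)\Big\}.
\end{equation}
The JEL statistic is
\[
\ell_J(\theta)=\inf\Big\{-2\sum_{r,i}\log(np_{ri}):\ p_{ri}>0,\ \sum_{r,i}p_{ri}=1,\ \sum_{r,i}p_{ri}(V_{ri}-EV_{ri})=0\Big\}.
\]
For the full EL, take a positive probability vector $(p_{ri})_i$ on each sample and put
\[
\theta(p)=\sum_{i_1,\dots,i_k}p_{1i_1}\cdots p_{ki_k}\,h(X_{1i_1},\dots,X_{ki_k}),\qquad
\Lambda(p)=-2\sum_{r,i}\log(n_rp_{ri}).
\]
The full EL statistic is $\ell(\theta)=\inf\{\Lambda(p):\theta(p)=\theta\}$. An empty infimum is $+\infty$. The set $\{\Lambda\le c\}$ is compact and convex, so the confidence set $\{\vartheta:\ell(\vartheta)\le c\}$, which is its image under $\theta(\cdot)$, is a closed interval.

\subsection{Multi-sample U-statistics - Worst-case coverage}

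Every observation can be written as a function of a uniform variable on $[0,1]$. We absorb these functions into $h$, which changes neither statistic. Let $h=\theta+\sum_S h_S$ be the Hoeffding decomposition, where $S$ runs over the nonempty subsets of $\{1,\dots,k\}$. With $n_S=\prod_{r\in S}n_r$, define
\[
s_n^2=\operatorname{Var}(U)=\sum_S\frac{\|h_S\|_2^2}{n_S},\qquad
\psi^{(n)}_S=\frac{h_S}{s_n\sqrt{n_S}}.
\]
A sequence of models is \emph{admissible} if $s_n>0$ and, for each $S$, the functions $\psi_S^{(n)}$ stay in a compact subset of $L^2([0,1]^S)$.

Every fixed model with a nonconstant kernel is admissible, whatever its order of degeneracy. Admissible sequences may also approach a degenerate model at the rate at which Hoeffding components of different orders compete. The condition excludes kernels whose effective rank diverges and kernels that concentrate on events of vanishing probability.

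The worst-case errors at threshold $c>0$ are
\[
e_k(c)=\sup\,\limsup_n P\{\ell(\theta)>c\},\qquad
e_k^J(c)=\sup\,\limsup_n P\{\ell_J(\theta)>c\},
\]
where the suprema are over admissible sequences. By a subsequence argument, these numbers bound the limiting error uniformly over any class of models whose standardized components lie in a common compact set.

Let $\M_k$ be the set of nonzero polynomials $g$ on $\R^k$ that are affine in each coordinate and satisfy $g(0)=0$. Write $D_g(x)$ for the Euclidean distance from $x$ to the zero set of $g$. Let $G$ be a standard normal vector in $\R^k$.

\begin{theorem}\label{reduction}
For every $c>0$,
\[
e_k(c)=\sup_{g\in\M_k}P\{D_g(G)^2>c\},\qquad
e^J_k(c)=\sup_{g\in\M_k}P\{g(G)^2>c\,|\nabla g(G)|^2\}.
\]
Both suprema are approached with two-valued observations and equal sample sizes. Along every admissible sequence, the full EL interval has length $O_p(s_n)$.
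\end{theorem}

The proof is given in Appendix A. The next theorem, proved in Appendix B, is our main result.

\begin{theorem}\label{full}
The worst-case error of the full EL over admissible sequences has the following properties.

\noindent(a) For every $c>0$, $e_k(c)\le P(\chi^2_{(k+1)/2}>c)$. In particular $e_3(c)\le e^{-c/2}$.

\noindent(b) As $c\to\infty$,
\[
\frac{e_k(c)}{P(\chi_1^2>c)}\longrightarrow\max\{1,\,2^{(k-3)/2}\}.
\]

\noindent(c) If $k\ge3$, then $e_k(c)>P(\chi^2_1>c)$ for every $c>0$.
\end{theorem}

For JEL the tail is polynomial. The following theorem is proved in Appendix C.

\begin{theorem}\label{jel}
There are positive constants $a_k$ and $C$ such that, for all $c\ge1$,
\[
e_k^J(c)\ge a_k\,c^{-k/(2k-2)}\quad(k\ge2),\qquad e_3^J(c)\le C\,c^{-3/4}.
\]
\end{theorem}

Let $c_k(\alpha)=\inf\{c:e_k(c)\le\alpha\}$ be the smallest uniformly valid critical value, and define $c_k^J(\alpha)$ in the same way from $e_k^J$.

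\begin{corollary}
As $\alpha\to0$,
\[
c_k(\alpha)=\chi^2_{1,1-\alpha}+\max(k-3,0)\log2+o(1),\qquad c_3^J(\alpha)\asymp\alpha^{-4/3}.
\]
\end{corollary}

\begin{proof}
For fixed $b$, $P(\chi_1^2>c+b)/P(\chi_1^2>c)\to e^{-b/2}$ as $c\to\infty$. Since $e_k$ is nonincreasing, the first claim follows from Theorem \ref{full}(b). The second follows from Theorem \ref{jel}.
\end{proof}

\begin{remark}~

(i) These results do not conflict with the theorem of \citet{garg}, which concerns one fixed nondegenerate model.

(ii) The role of three can be seen in the proof. Let the null surface have principal curvatures equal to $\kappa/\sqrt c$. When both of its sides contribute, the two tail probabilities are multiplied by $(1+\kappa)^{(k-1)/2}$ and $(1-\kappa)^{(k-1)/2}$. The average of these factors is at most one for $k\le3$ and exceeds one for $k\geq4$. The multi-affine structure forces $|\kappa|\le1$, and this bound is attained.
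\end{remark}

\section{\textbf{Application: Volumes under ROC surfaces}}

Let $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$ and $Z=(Z_1,Z_2)$ record two biomarkers in three diagnostic groups. The difference $\theta_V$ of their VUSs is the mean of the kernel
\[
h=I(X_1<Y_1<Z_1)-I(X_2<Y_2<Z_2).
\]

\medskip
\noindent\textbf{Full EL interval.} By Theorem \ref{full}(a), the interval
\[
\{\vartheta:\ \ell(\vartheta)\le2\log(1/\alpha)\}
\]
has limiting coverage at least $1-\alpha$ along every admissible sequence. Its length is $O_p(s_n)$, and it needs no tuning parameter or resampling. At the $95\%$ level the threshold is $5.99$ in place of $3.84$.

\medskip
\noindent\textbf{JEL interval.} Take $n_1=n_2=n_3=N$ and fix $\mu>0$. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent signs with $E\varepsilon_1=E\varepsilon_3=\mu/\sqrt{2N}$ and $E\varepsilon_2=\mu/\sqrt N$, and put
\begin{equation}\label{example}
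X=(1-\varepsilon_1,\,1-\varepsilon_1),\quad Y=(2-\varepsilon_2,\,2+\varepsilon_2),\quad Z=(3-\varepsilon_3,\,3-\varepsilon_3).
\end{equation}
Both VUSs are close to $1/2$. All three first-order variances are positive for every large $N$.

\begin{theorem}\label{vus}
The sequence \eqref{example} is admissible, and $\ell_J(\theta_V)$ converges in distribution to $(A_1A_2-\mu^2)^2/(A_1^2+A_2^2)$, where $A_1,A_2$ are independent $N(\mu,1)$. Let $\beta(\mu,c)$ be the probability that this limit exceeds $c$, and let $\phi$ be the standard normal density.

\noindent(a) For fixed $c>0$, as $\mu\to\infty$,
\[
\beta(\mu,c)=P(\chi_1^2>c)+\frac{\sqrt c\,\phi(\sqrt c)\,(c^2+2c-1)}{8\mu^2}+o(\mu^{-2}).
\]

\noindent(b) For every $c>0$, $\beta(\sqrt2,c)\ge e^{-2}\big[1-\exp\{-(\sqrt{c+4}-\sqrt c)^2/2\}\big]$.
\end{theorem}

The proof is given in Appendix C. The median of $\chi_1^2$ is about $0.455$, which exceeds $\sqrt2-1$. So by (a), at every nominal level of $50\%$ or more, JEL undercovers for some $\mu$. Table \ref{tab} evaluates the bounds in Theorems \ref{full}(a) and \ref{vus}(b). No simulation is involved.

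\begin{table}[h]
\caption{Bounds on the limiting error for $\theta_V$}\label{tab}
\begin{tabular}{llll}
\hline
Threshold & Nominal error & Full EL, any admissible sequence & JEL, $\mu=\sqrt2$\\
\hline
6.635 & 0.01 & at most 0.037 & at least 0.028\\
10.828 & 0.001 & at most 0.0045 & at least 0.019\\
15.137 & 0.0001 & at most 0.00052 & at least 0.014\\
\hline
\end{tabular}
\end{table}

\section{\textbf{Concluding remarks}}

Near degeneracy the jackknife has a statistical cost. Over admissible sequences the full EL ratio keeps a chi-square tail, and up to three samples that tail is asymptotic to the nominal one. The JEL ratio has a polynomial tail.

Several questions remain. At a fixed level we have no closed form for $e_3$. At the nominal $95\%$ level our explicit bounds give only $0.05<e_3(\chi^2_{1,0.95})\le0.147$, although Theorem \ref{reduction} expresses this number as a six-parameter maximization. We have not treated kernels of higher degree within a sample, or sequences without compactness. Finally, the endpoints of the full EL interval solve a nonconvex problem, whose computation we have not studied.

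\appendix

\section{\textbf{Proof of Theorem \ref{reduction}}}

In all the appendices $t=\sqrt c$. Put
\[
\tau_k(t)=\sup_{g\in\M_k}P\{D_g(G)>t\},\qquad
\omega_k(t)=\sup_{g\in\M_k}P\{|g(G)|>t|\nabla g(G)|\}.
\]
The class $\M_k$ is invariant under $g\mapsto g(\lambda\,\cdot)$. Hence $|\tau_k(\lambda t)-\tau_k(t)|$ and $|\omega_k(\lambda t)-\omega_k(t)|$ are at most the total variation distance between $G$ and $\lambda G$. Both functions are therefore continuous on $(0,\infty)$.

Let $H$ be a finite-dimensional Euclidean space and let $\xi=(\xi_1,\dots,\xi_k)$ be standard normal in $H^k$. A polynomial on $H^k$ is \emph{block-affine} if it is affine in each of its $k$ arguments. We use the inequality of \citet{cw}: every nonzero polynomial $Q$ of degree at most $d$ satisfies
\begin{equation}\label{CW}
P\{|Q(\xi)|\le\eta\,\|Q(\xi)\|_2\}\le C d\,\eta^{1/d},
\end{equation}
with an absolute constant $C$.

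The first lemma conditions a Gaussian vector while keeping its mean on the zero set. \citet{klartag} used this idea, in a continuous-time form, for complex-analytic sets.

\begin{lemma}\label{cond}
If $f\not\equiv0$ is block-affine and $f(0)=0$, then
\[
P\{D_f(\xi)>t\}\le\tau_k(t),\qquad P\{|f(\xi)|>t|\nabla f(\xi)|\}\le\omega_k(t).
\]
\end{lemma}

\begin{proof}
We construct $\zeta_1,\dots,\zeta_k\in H$ recursively so that $f(\zeta_1,\dots,\zeta_r,0,\dots,0)=0$. Given $\zeta_1,\dots,\zeta_{r-1}$, the map $y\mapsto f(\zeta_1,\dots,\zeta_{r-1},y,0,\dots,0)$ is affine and vanishes at $0$, so it equals $\langle b_r,y\rangle$ for some $b_r$. Let $u_r=b_r/|b_r|$, or a fixed unit vector if $b_r=0$. Put $G_r=\langle\xi_r,u_r\rangle$ and $\zeta_r=\xi_r-G_ru_r$.

Given $\xi_1,\dots,\xi_{r-1}$, the variable $G_r$ is standard normal and independent of $\zeta_r$, and the law of $\zeta_r$ depends only on $\zeta_1,\dots,\zeta_{r-1}$. So $G=(G_1,\dots,G_k)$ is standard normal and independent of $\zeta$. The polynomial
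\[
g(x)=f(\zeta_1+x_1u_1,\dots,\zeta_k+x_ku_k)
\]
is determined by $\zeta$, is multi-affine and vanishes at $0$. Since $g(G)=f(\xi)\ne0$ almost surely, $g\in\M_k$ almost surely. It is the restriction of $f$ to an isometric copy of $\R^k$ through $\xi$. Thus $D_f(\xi)\le D_g(G)$ and $|\nabla f(\xi)|\ge|\nabla g(G)|$. Condition on $\zeta$ to finish.
\end{proof}

\begin{lemma}\label{harnack}
If $f$ is block-affine and nonnegative on $\{|u|\le\rho+\delta\}$, then $f(u)\le e^{2\sqrt k\rho/\delta}f(u')$ whenever $|u|,|u'|\le\rho$.
\end{lemma}

\begin{proof}
Let $|u|\le\rho$. Moving one block by $\delta$ against its gradient gives $\delta|\nabla_rf(u)|\le f(u)$. Hence $|\nabla f|\le\sqrt k f/\delta$ on this ball. Apply Gronwall's inequality on the segment from $u'$ to $u$.
\end{proof}

Call $\psi=(\psi_S)$ \emph{canonical} if each $\psi_S\in L^2([0,1]^S)$ integrates to zero in each variable. Write $\|\psi\|^2=\sum_S\|\psi_S\|_2^2$, $i_S=(i_r)_{r\in S}$ and $X_{i_S}=(X_{ri_r})_{r\in S}$. Define
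\[
T_\psi(p)=\sum_Sn_S^{-1/2}\sum_{i_S}\psi_S(X_{i_S})\prod_{r\in S}n_rp_{ri_r},\qquad
a_{\psi,ri}=\sum_{S\ni r}n_S^{-1/2}\sum_{i_S:\,i_r=i}\psi_S(X_{i_S}).
\]
Both are linear in $\psi$. The family $\psi^{(n)}$ is canonical with norm one, and
\begin{equation}\label{T}
\theta(p)-\theta=s_nT_{\psi^{(n)}}(p).
\end{equation}
A \emph{step family} is one that is constant on products of the cells of the partition of $[0,1]$ into $M$ equal intervals. Approximation by such families is the classical route to limit laws for degenerate U-statistics; see \citet{rubin}.

\begin{lemma}\label{approx}
(i) For canonical $\psi$,
\[
E\sup_{\Lambda(p)\le c}T_\psi(p)^2\le C_{k,c}\|\psi\|^2,\qquad E|a_\psi|^2\le k\|\psi\|^2 .
\]
(ii) Fix a canonical step family $\psi$ and let $H=\{y\in\R^M:\sum_j y_j=0\}$. There are a block-affine $f$ on $H^k$ with $f(0)=0$ and $\|\psi\|^2=Ef(\xi)^2\le E|\nabla f(\xi)|^2$, random vectors $\xi_n\to\xi$ in distribution, and a map $u(\cdot)$ vanishing at the uniform weights, such that
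\[
T_\psi(p)=f(\xi_n+u(p)),\qquad |a_\psi|=|\nabla f(\xi_n)|+o_p(1),\qquad \max_{r,i}|a_{\psi,ri}|=o_p(1).
\]
For $0<\delta<t$, with probability tending to one, the set $\{u(p):\Lambda(p)\le c\}$ lies between the centred balls of radii $t-\delta$ and $t+\delta$.
\end{lemma}

\begin{proof}
(i) Put $v_{ri}=n_rp_{ri}-1$. Then $\Lambda(p)=2\sum\{v_{ri}-\log(1+v_{ri})\}$, a sum of nonnegative terms. If $\Lambda(p)\le c$, the $v_{ri}$ are bounded in terms of $c$, and hence so is $\sum v_{ri}^2$. Expanding $\prod_{r\in S}(1+v_{ri_r})$ writes $T_\psi(p)$ as a sum, over $S'\subseteq S$, of the terms
\[
\sum_{i_{S'}}B_{S,S'}(i_{S'})\prod_{r\in S'}v_{ri_r},\qquad
B_{S,S'}(i_{S'})=n_S^{-1/2}\sum_{i_{S\setminus S'}}\psi_S(X_{i_S}).
\]
By orthogonality, $E\sum_{i_{S'}}B_{S,S'}(i_{S'})^2=\|\psi_S\|_2^2$. The Cauchy--Schwarz inequality gives the first bound. Orthogonality also gives $E|a_\psi|^2=\sum_S|S|\,\|\psi_S\|_2^2$.

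(ii) Let $\hat\pi_{rj}$ be the fraction of sample $r$ in cell $j$, and let $\pi_{rj}$ be the mass that $p$ gives to that cell. Put
\[
\xi_{n,rj}=\sqrt{n_rM}\,(\hat\pi_{rj}-1/M),\qquad u_{rj}=\sqrt{n_rM}\,(\pi_{rj}-\hat\pi_{rj}),
\]
\[
f(y)=\sum_SM^{-|S|/2}\sum_{j_S}\psi_S(j_S)\prod_{r\in S}y_{rj_r}.
\]
The central limit theorem gives $\xi_n\to\xi$. The formula for $T_\psi$ and the moment relations hold because $\psi$ is canonical. For the same reason, the gradient of $f$ in $\R^{Mk}$ lies in $H^k$. If $X_{ri}$ is in cell $j$, then $a_{\psi,ri}=\sqrt{M/n_r}\,\partial_{rj}f(\xi_n)$. Since $M\hat\pi_{rj}\to1$ in probability, the claims on $a_\psi$ follow.

With probability tending to one all cells are occupied. The minimum of $\Lambda$ for given cell masses is then $2\sum_{r,j} n_r\hat\pi_{rj}\log(\hat\pi_{rj}/\pi_{rj})$. This function of $u$ is convex, vanishes at $0$, and equals $|u|^2+o_p(1)$ uniformly on bounded sets. The last claim follows.
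\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
The statement on the length follows from \eqref{T} and Lemma \ref{approx}(i).

For the upper bounds, take an admissible sequence and pass to a subsequence along which the upper limit is attained and $\psi^{(n)}\to\psi^\infty$. Let $\psi^M$ be the step family obtained by averaging $\psi^\infty$ over the cells, and let $f_M$ be its polynomial. Then $\epsilon_M=\|\psi^\infty-\psi^M\|\to0$ and $\|\psi^M\|\to1$. Fix $0<\delta<t/3$ and $\eta>0$.

\emph{Upper bound for the full EL.} Outside an event of limiting probability at most $C\epsilon_M^2/\eta^2$, we have $|T_{\psi^{(n)}}-T_{\psi^M}|\le\eta$ on $\{\Lambda\le c\}$, and the inclusions of Lemma \ref{approx}(ii) hold. If also $\ell(\theta)>c$, then $T_{\psi^{(n)}}$ has constant sign on the convex set $\{\Lambda\le c\}$. So, for one choice of sign,
\[
\eta\pm f_M(\xi_n+u)\ge0\qquad\text{for all }|u|\le t-\delta .
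\]
If $f_M(\xi_n+\cdot)$ has a zero with $|u|\le t-2\delta$, Lemma \ref{harnack} gives $|f_M(\xi_n)|\le C_\delta\eta$, where $C_\delta=e^{2\sqrt kt/\delta}$. Otherwise $D_{f_M}(\xi_n)>t-2\delta$. By the portmanteau theorem, Lemma \ref{cond} and \eqref{CW}, for large $M$,
\[
\limsup_nP\{\ell(\theta)>c\}\le\tau_k(t-3\delta)+Ck(2C_\delta\eta)^{1/k}+C\epsilon_M^2/\eta^2 .
\]
Let $M\to\infty$, then $\eta\to0$, then $\delta\to0$. This gives $e_k(c)\le\tau_k(t)$.

\emph{Upper bound for JEL.} Let $w_{ri}$ be the expression in braces in \eqref{pseudo}, divided by $s_n$. Rescaling the constraint does not change $\ell_J$. We have
\[
\sum_{r,i}w_{ri}=\frac{n-k}{n-1}\cdot\frac{U-\theta}{s_n},\qquad
w_{ri}=a_{\psi^{(n)},ri}+\frac{b_r}{n_r}-\frac{k-1}{n-1}\cdot\frac{U-\theta}{s_n},
\]
where $b_r=\sum_{S\not\ni r}n_S^{-1/2}\sum_{i_S}\psi^{(n)}_S(X_{i_S})$ has second moment at most one. Hence $|w-a_{\psi^{(n)}}|=o_p(1)$. By Lemma \ref{approx}, outside an event of limiting probability at most $C\epsilon_M^2/\eta^2$,
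\begin{equation}\label{close}
\Big|\sum w_{ri}-f_M(\xi_n)\Big|\le\eta,\qquad \big||w|-|\nabla f_M(\xi_n)|\big|\le\eta,\qquad\max|w_{ri}|\le\eta .
\end{equation}
Apply \eqref{CW} to $Q=|\nabla f_M|^2$, whose $L^2$ norm is at least $\|\psi^M\|^2$. It shows that $P\{|\nabla f_M(\xi)|\le\eta\}\to0$ as $\eta\to0$, uniformly in large $M$. Thus $\max|w_{ri}|=o_p(1)$, while $\sum w_{ri}$, $|w|$ and $1/|w|$ are $O_p(1)$.

Consequently, uniformly for bounded $\lambda$,
\[
2\sum\log(1+\lambda w_{ri})=2\lambda\sum w_{ri}-\lambda^2|w|^2+o_p(1).
\]
The left side is concave. With probability tending to one it therefore has an interior maximizer $\hat\lambda=O_p(1)$. The weights $1/\{n(1+\hat\lambda w_{ri})\}$ then solve the JEL problem, and
\begin{equation}\label{wald}
\ell_J(\theta)=\Big(\sum w_{ri}\Big)^2\Big/|w|^2+o_p(1).
\end{equation}
If \eqref{close} holds and $|\sum w_{ri}|>(t-\delta)|w|$, then either $|f_M(\xi_n)|\ge(t-2\delta)|\nabla f_M(\xi_n)|$ or $|\nabla f_M(\xi_n)|\le(1+t)\eta/\delta$. By Lemma \ref{cond}, the first event has limiting probability at most $\omega_k(t-3\delta)$. Taking limits in the same order as before gives $e_k^J(c)\le\omega_k(t)$.

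If $\psi^\infty$ is itself a step family, with polynomial $f$, we can take $\epsilon_M=0$. Then \eqref{close} and \eqref{wald} give
\begin{equation}\label{limit}
\ell_J(\theta)\to f(\xi)^2/|\nabla f(\xi)|^2\quad\text{in distribution.}
\end{equation}

\emph{Lower bounds.} Given $g\in\M_k$, let the observations be symmetric signs and take $h(x)=g(\sqrt{n_1}x_1,\dots,\sqrt{n_k}x_k)$, for any sample sizes. Then $\theta=0$ and $\psi^{(n)}$ is a fixed step family with $M=2$. Under the isometry $y\mapsto(y_1-y_2)/\sqrt2$ of $H$ with $\R$, its polynomial is a positive multiple of $g$. Lemma \ref{approx}(ii) gives
\[
\liminf_nP\{\ell(\theta)>c\}\ge P\{D_g(G)>t+\delta\}
\]
for every small $\delta>0$. Let $\delta\to0$ and take the supremum over $g$. For JEL, use \eqref{limit}.
\end{proof}

\section{\textbf{Proof of Theorem \ref{full}}}

By Theorem \ref{reduction}, $e_k(c)=\tau_k(t)$. We write $B(x,L)$ for a closed ball and $\Phi$ for the standard normal distribution function. Parts (a) and (b) rest on the following lemma.

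\begin{lemma}\label{curv}
Let $g\not\equiv0$ be multi-affine on $\R^k$. Suppose that $g(p)=0$ and $g\ge0$ on $B(p+L\nu,L)$, where $|\nu|=1$ and $L>0$. Then $\nabla g(p)=a\nu$ with $a>0$. The restriction $K$ of the quadratic form $\nabla^2g(p)/a$ to $\nu^\perp$ satisfies
\[
K\ge-I/L,\qquad \tr K\le(k-1)/L .
\]
Near $p$, the zero set of $g$ consists of the points
\begin{equation}\label{graph}
p+w-\{\tfrac12w^TKw+O(|w|^3)\}\nu,\qquad w\in\nu^\perp .
\end{equation}
\end{lemma}

\begin{proof}
A multi-affine polynomial is harmonic. By the strong maximum principle $g>0$ inside the ball, and Hopf's boundary lemma gives $a=\partial_\nu g(p)>0$. The point $p$ minimizes $g$ on the bounding sphere. The first-order condition gives $\nabla g(p)=a\nu$, and the second-order condition gives $K\ge-I/L$. The implicit function theorem gives \eqref{graph}.

For $i<j$, let $y$ have coordinates $2L\nu_i$ and $2L\nu_j$ in positions $i$ and $j$, and zeros elsewhere. Then $y-L\nu$ differs from $L\nu$ only in the signs of some coordinates, so $p+y$ is on the sphere. Since $g$ is multi-affine, its Taylor expansion in these two coordinates stops at the mixed term:
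\[
0\le g(p+y)=2La(\nu_i^2+\nu_j^2)+4L^2\nu_i\nu_j\,\partial_{ij}g(p).
\]
Summing over $i<j$ gives $0\le2La(k-1)+2L^2\nu^T\nabla^2g(p)\nu$. The Hessian has trace zero, so $\nu^T\nabla^2g(p)\nu=-a\tr K$. The bound on $\tr K$ follows.
\end{proof}

\begin{proof}[Proof of part (a)]
We bound the Laplacian of $W=D_g^2$ and compare with a squared Bessel process, as is done for Brownian motion on manifolds \citep{hsu}. Put $d=(k+1)/2$.

The function $W(x)-|x|^2$ is an infimum of affine functions, hence concave. So $W$ is twice differentiable almost everywhere, and its distributional Laplacian is a measure with nonpositive singular part \citep[Chapter 6]{evans}. Let $x$ be a point of twice differentiability with $g(x)\ne0$, which holds for almost every $x$. Replacing $g$ by $-g$ if needed, assume $g(x)>0$. Let $p$ be a nearest zero and write $x=p+L\nu$, so that Lemma \ref{curv} applies. For $y=z\nu+v$ with $v\perp\nu$, use the zero \eqref{graph} with $w=v/2$:
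\[
W(x+y)\le L^2+2Lz+z^2+\tfrac L4v^TKv+\tfrac14|v|^2+O(|y|^3),
\]
with equality at $y=0$. Therefore $|\nabla W(x)|^2=4W(x)$ and
\[
\Delta W(x)\le2+\tfrac L2\tr K+\tfrac{k-1}2\le2d .
\]
It follows that $\Delta W\le2d$ in the sense of distributions.

Let $\varphi$ be smooth and nondecreasing, with compactly supported derivative. Let $\Psi(s,w)$ be the expectation of $\varphi$ at time $s$ under the squared Bessel process of dimension $d$ started at $w$ \citep[Chapter XI]{revuz}. This process has the law of $s\chi_d^2(w/s)$ at time $s$, where the argument is the noncentrality. Thus
\[
\partial_s\Psi=d\,\partial_w\Psi+2w\,\partial_w^2\Psi,\qquad
\partial_w^j\Psi(s,w)=E\varphi^{(j)}\{s\chi^2_{d+2j}(w/s)\}.
\]
In particular the derivatives in $w$ are bounded and $\partial_w\Psi\ge0$. The chain rule now gives $\frac12\Delta\{\Psi(s,W)\}\le(\partial_s\Psi)(s,W)$ in the sense of distributions. Because $g(0)=0$, we have $0\le W(x)\le|x|^2$, so this inequality may be integrated against the heat kernel. It shows that $E\Psi\{1-s,W(\sqrt sG)\}$ is nonincreasing in $s\in[0,1]$. Hence
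\[
E\varphi\{W(G)\}\le\Psi(1,0)=E\varphi(\chi^2_d).
\]
Letting $\varphi$ increase to the indicator of $(c,\infty)$ proves (a).
\end{proof}

\begin{proof}[Proof of part (b)]
Put $\gamma=(k-1)/2$ and recall that $P(\chi_1^2>t^2)\sim2\phi(t)/t$. We must show that $t\tau_k(t)/\phi(t)\to\max(2,2^\gamma)$. For a single surface, the local computation is Laplace's method, as in \citet{breitung}. Lemma \ref{curv} makes it uniform over $\M_k$.

\emph{Upper bound.} Take $t=t_j\to\infty$ and $g_j\in\M_k$. Let $f_j$ be $g_j(t\,\cdot)$, normalized to have a coefficient vector of length one. After passing to a subsequence, $f_j\to f\in\M_k$. Define
\[
E_j^\pm=\{x:\ |x|\le1+1/t,\ \pm f_j>0\text{ on }B(x,1)\}.
\]
Since $P(|G|>t+1)=o(\phi(t)/t)$,
\[
P\{D_{g_j}(G)>t\}=P(G/t\in E_j^+)+P(G/t\in E_j^-)+o(\phi(t)/t).
\]
We may assume that each of the two sequences of sets is always empty or always nonempty.

Suppose that the sets $E_j^+$ are nonempty. Their points have norm greater than one, because $f_j(0)=0$. So every limit $x_0$ of such points is a unit vector with $f\ge0$ on $B(x_0,1)$. By Lemma \ref{curv}, $x_0=\nu:=\nabla f(0)/|\nabla f(0)|$, and the form $K$ of $f$ at $0$ satisfies $K\ge-I$ and $\tr K\le k-1$. In particular $E_j^+$ shrinks to the point $\nu$. After rotations tending to the identity, which preserve the law of $G$, we may assume that $\nabla f_j(0)$ is parallel to $\nu$. The zero set of $f_j$ then has the form \eqref{graph} in a fixed neighbourhood of $0$, with remainder $o(1)|w|^2+O(|w|^3)$.

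Fix $\epsilon\in(0,1)$ and let $A=(I+K+\epsilon I)^{-1}$. For $x=z\nu+v\in E_j^+$ we have $z\to1$ and $v\to0$ uniformly. The zero of $f_j$ with $w=Av$ is at distance greater than one from $x$, so
\[
1<z^2+w^TKw+|v-w|^2+o(1)|v|^2\le z^2+|v|^2-v^TAv+o(1)|v|^2 .
\]
Here we used $A(I+K)A\le A$. Now write $G=z\nu+v$. For large $j$, the event $G/t\in E_j^+$ implies
\[
z\ge(1-\epsilon)t,\qquad z^2+|v|^2>t^2+(1-\epsilon)v^TAv .
\]
Multiply the Gaussian density by $z/\{(1-\epsilon)t\}\ge1$, and integrate first in $z$ and then in $v$. This gives
\[
P(G/t\in E_j^+)\le\frac{\phi(t)}t\,(1-\epsilon)^{-\gamma-1}\det(I+K+\epsilon I)^{1/2}.
\]
Let $\epsilon\to0$ and put $\kappa=\tr K/(k-1)$. By the inequality of arithmetic and geometric means,
\[
\limsup_j\frac{t}{\phi(t)}P(G/t\in E_j^+)\le(1+\kappa)^\gamma,\qquad -1\le\kappa\le1 .
\]
If the sets $E_j^-$ are nonempty, the same argument for $-f$ gives $|\kappa|\le1$ and the bound $(1-\kappa)^\gamma$. In every case the total is at most
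\[
\max_{|\kappa|\le1}\{(1+\kappa)^\gamma+(1-\kappa)^\gamma\}=\max(2,2^\gamma),
\]
since the function in braces is even, concave for $\gamma\le1$ and convex for $\gamma\ge1$.

\emph{Lower bound.} A linear $g$ gives the limit $2$. To obtain $2^\gamma$, fix $\lambda>1$ and let
\[
f(x)=1-\prod_{i=1}^k(1+\sqrt k\,x_i/\lambda),\qquad \nu=-(1,\dots,1)/\sqrt k .
\]
By the inequality of means, $f>0$ inside $B(\lambda\nu,\lambda)$. Differentiation at $0$ gives $K=I/\lambda$. The origin is the unique zero nearest to $\nu$, so the zeros nearest to $x$ tend to $0$ as $x\to\nu$. Minimizing over $w$ in \eqref{graph} gives
\[
D_f(z\nu+v)^2=z^2+\frac{|v|^2}{1+\lambda}+o(|v|^2)\qquad\text{as }(z,v)\to(1,0).
\]
Take $g=f(\cdot/t)$. For fixed $b\in\R$ and $v\perp\nu$ with $2b>-|v|^2/(1+\lambda)$, the point $(t+b/t)\nu+v$ satisfies $D_g>t$ for all large $t$. Also $\phi(t+b/t)/\phi(t)\to e^{-b}$. With $V$ standard normal in $\nu^\perp$, Fatou's lemma yields
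\[
\liminf_{t\to\infty}\frac{t\,\tau_k(t)}{\phi(t)}\ge E\exp\Big\{\frac{|V|^2}{2(1+\lambda)}\Big\}=(1+1/\lambda)^\gamma .
\]
Letting $\lambda\downarrow1$ proves (b).
\end{proof}

\begin{proof}[Proof of part (c)]
Since $\tau_k$ is nondecreasing in $k$, it is enough to take $k=3$. Fix $t>0$. For small $\kappa>0$ let
\[
g(x)=x_1+x_2+x_3+\sqrt3\,\kappa\,(x_1x_2+x_1x_3+x_2x_3).
\]
Write $x=z\nu+v$ with $\nu=(1,1,1)/\sqrt3$ and $v\perp\nu$. Then $g=\sqrt3\{z+\kappa(z^2-|v|^2/2)\}$. We compare its zero set with the sphere $\Sigma$ of centre $\nu/\kappa$ and radius $1/\kappa$. The variable $|G-\nu/\kappa|$ has density $\kappa\rho\{\phi(\rho-1/\kappa)-\phi(\rho+1/\kappa)\}$ on $\rho>0$. Hence
\begin{equation}\label{sphere}
P\{\operatorname{dist}(G,\Sigma)\le t\}=\int_{-t}^t(1+\kappa y)\phi(y)\,dy+o(\kappa^4)=2\Phi(t)-1+o(\kappa^4).
\end{equation}

We may restrict to $|z|,|v|\le\log(1/\kappa)$, since the complement has probability $o(\kappa^4)$. The $O$ terms below suppress powers of $\log(1/\kappa)$. Within distance $t$ of this region, the zero set and the sphere are the graphs $z=u_1(v)$ and $z=u_0(v)$, where
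\[
u_1(v)=\tfrac12\kappa|v|^2-\tfrac14\kappa^3|v|^4+O(\kappa^5),\qquad
u_0(v)=\tfrac12\kappa|v|^2+\tfrac18\kappa^3|v|^4+O(\kappa^5),
\]
and $\nabla u_i(v)=\kappa v+O(\kappa^3)$. The $t$-neighbourhood of the graph of $u_i$ is $\{u_i^-(v)\le z\le u_i^+(v)\}$, with
\[
u_i^\pm(v)=\pm\max_{|y|\le t}\big\{\sqrt{t^2-|y|^2}\pm u_i(v+y)\big\}=\pm t+\tfrac12\kappa|v|^2+O(\kappa^2).
\]
For both surfaces, the first-order condition shows that every maximizer is $y=\pm t\kappa v+O(\kappa^2)$. The difference $u_1^\pm(v)-u_0^\pm(v)$ lies between the values of $(u_1-u_0)(v+y)$ at the two maximizers. Therefore
\[
u_1^\pm-u_0^\pm=-\tfrac38\kappa^3|v|^4(1\pm4t\kappa)+O(\kappa^5),\qquad
\phi(u_0^\pm)=\phi(t)\big(1\mp\tfrac12t\kappa|v|^2\big)+O(\kappa^2).
\]
It follows that
\[
\{\Phi(u_1^+)-\Phi(u_1^-)\}-\{\Phi(u_0^+)-\Phi(u_0^-)\}=-\tfrac38\kappa^4\,t\phi(t)\,(8|v|^4-|v|^6)+O(\kappa^5).
\]
A standard normal vector $V$ in the plane has $E|V|^4=8$ and $E|V|^6=48$. Integrating in $v$ and using \eqref{sphere}, we obtain
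\[
P\{D_g(G)>t\}=P(\chi_1^2>t^2)+6\,t\phi(t)\,\kappa^4+o(\kappa^4).
\]
This exceeds $P(\chi_1^2>t^2)$ for small $\kappa$.
\end{proof}

\section{\textbf{Proofs of Theorems \ref{jel} and \ref{vus}}}

For a multi-affine $g$ on $\R^3$, let $[g]$ be the largest absolute value of its nonconstant coefficients.

\begin{lemma}\label{small}
If $[g]>0$, the set $\{x\in[0,1]^3:|\nabla g(x)|\le\epsilon[g]\}$ has volume at most $C\epsilon^{3/2}$ for every $\epsilon>0$, with $C$ absolute.
\end{lemma}

\begin{proof}
We may assume that $[g]=1$ and $\epsilon<1/2$. Let $b$ be the coefficient of $x_1x_2x_3$.

Suppose first that $|b|\ge1/100$. In suitably translated coordinates $y$, the gradient is $bz$ plus a constant vector, where $z=(y_2y_3,y_1y_3,y_1y_2)$. On the set in question, each $z_i$ is confined to an interval $J_i$ of length $200\epsilon$. The map $y\mapsto z$ is injective on each open octant, and its Jacobian has absolute value $2|z_1z_2z_3|^{1/2}$. The volume is therefore at most $4\prod_i\int_{J_i}|z|^{-1/2}dz\le C\epsilon^{3/2}$.

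Suppose next that $|b|<1/100$ and that some quadratic coefficient, say that of $x_1x_2$, has absolute value at least $1/10$. For fixed $x_3\in[0,1]$, the derivatives $\partial_1g$ and $\partial_2g$ are affine functions of $x_2$ and of $x_1$, respectively, with slopes of absolute value at least $0.09$. The volume is at most $C\epsilon^2$.

In the remaining case some linear coefficient has absolute value one. The corresponding derivative is at least $0.79$ in absolute value on the cube, and the set is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jel}]
By Theorem \ref{reduction}, $e_k^J(c)=\omega_k(t)$. Let $t\ge1$ and take $g(x)=\prod_i(1+x_i)-1$. On the cube $\max_i|1+x_i|\le(4\sqrt k\,t)^{-1/(k-1)}$ we have $|g|\ge3/4$ and $t|\nabla g|\le1/4$. This cube has Gaussian measure at least $a_kt^{-k/(k-1)}$, which proves the lower bound.

For the upper bound let $g\in\M_3$ with $[g]=1$, and let $j\in\mathbb Z^3$. On the cube $j+[0,1]^3$ we have $|g|\le C(1+|j|)^3$. The nonconstant coefficients of $g$ are linear combinations of those of $g(j+\cdot)$, with weights of degree at most two in $j$. Hence $[g(j+\cdot)]\ge C^{-1}(1+|j|)^{-2}$. By Lemma \ref{small}, the part of this cube on which $|g|>t|\nabla g|$ has volume at most $C\{(1+|j|)^5/t\}^{3/2}$. Multiplying by the maximum of the Gaussian density on the cube and summing over $j$ gives $\omega_3(t)\le Ct^{-3/2}$.
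\end{proof}

\begin{proof}[Proof of Theorem \ref{vus}]
For each marker, $X$ takes values in $\{0,2\}$ and $Z$ in $\{2,4\}$. So $I(X_1<1<Z_1)=(1+\varepsilon_1)/2$ and $I(X_1<3<Z_1)=(1-\varepsilon_3)/2$, and likewise for the second marker. It follows that $2h=\varepsilon_2(\varepsilon_1+\varepsilon_3)$. With $\tilde\varepsilon_r=\varepsilon_r-E\varepsilon_r$,
\[
2(h-\theta_V)=\tilde\varepsilon_2(\tilde\varepsilon_1+\tilde\varepsilon_3)+\frac{\mu}{\sqrt N}\big(\tilde\varepsilon_1+\sqrt2\,\tilde\varepsilon_2+\tilde\varepsilon_3\big).
\]
Represent $\varepsilon_r$ by the function on $[0,1]$ that equals $1$ on an initial interval and $-1$ elsewhere. Then $\tilde\varepsilon_r$ converges in $L^2$ to the symmetric sign function. Thus $\psi^{(n)}$ converges to a step family with $M=2$, and the sequence is admissible. The polynomial of the limiting family is proportional to
\[
(x_2+\mu)\Big(\frac{x_1+x_3}{\sqrt2}+\mu\Big)-\mu^2 .
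\]
The stated limit now follows from \eqref{limit}.

Put $m=\sqrt2\mu$, $z=(A_1+A_2)/\sqrt2$, $y=(A_1-A_2)/\sqrt2$ and $\rho^2=z^2+y^2$. Then $z\sim N(m,1)$ and $y\sim N(0,1)$ are independent. The limit variable is the square of $(\rho^2-2y^2-m^2)/(2\rho)$. It is at most $t^2$ exactly when
\begin{equation}\label{band}
\big|\rho-\sqrt{t^2+m^2+2y^2}\,\big|\le t .
\end{equation}

(a) We may restrict to $z>0$ and $|y|\le\log m$, at a cost of $o(m^{-2})$. Solving \eqref{band} for $z$ shows that $z-m$ must lie between the two values
\[
\pm t+\frac{t^2+y^2}{2m}\pm\frac{ty^2}{2m^2}+O(m^{-3}),
\]
where the remainder suppresses powers of $\log m$. Given $y$, this has probability
\[
2\Phi(t)-1+\frac{t\phi(t)}{m^2}\Big\{y^2-\frac{(t^2+y^2)^2}4\Big\}+O(m^{-3}).
\]
The expression in braces has mean $-(t^4+2t^2-1)/4$, which proves (a).

(b) Condition \eqref{band} fails on the disc $\rho<\rho_0:=\sqrt{t^2+m^2}-t$. The density of $(z,y)$ is $e^{-m^2/2}e^{mz}$ times the standard normal density on the plane. By symmetry of the disc, $e^{mz}$ may be replaced by $\cosh(mz)\ge1$. The disc therefore has probability at least $e^{-m^2/2}(1-e^{-\rho_0^2/2})$. Taking $m=2$ proves (b).
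\end{proof}

\end{document}
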